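\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\mb}{\mathbf{m}}
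\newcommand{\tmu}{\tilde{\mu}}

\title{Optimal Uniform Convergence of Operator-Valued Fourier Feature Maps, and a Monte Carlo Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately an operator-valued shift-invariant kernel on $\R^n$ can be approximated by a Fourier feature map with $D$ frequencies. The error is measured in the Hilbert-Schmidt norm, uniformly on a compact set. When the spectral measure has a first moment, Minh (2016) proved the rate $\sqrt{\log D/D}$. Under the same hypothesis, and with a feature space of the same size, we obtain the rate $D^{-1/2-1/n}$ and show that it is optimal. If the output dimension is fixed, this rate is attained by maps of the usual form, which attach one positive operator to each frequency. For a general output space our maps couple different frequencies, and we prove that this is necessary in every dimension $n$. In particular, for $n\ge6$ the minimax error of maps of the usual form has exact order $D^{-1/2}$ and is attained by independent sampling. The lower bound holds for arbitrary frequencies and arbitrary positive operator weights, even when the kernel is bandlimited. It has no scalar counterpart.
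\end{abstract}

\section{Introduction}

The subject of this work is the uniform approximation of operator-valued kernels by Fourier feature maps. \citet{RR} introduced these maps for scalar kernels in order to apply kernel methods to large datasets. \citet{Brault} extended them to matrix-valued kernels, and \citet{Minh} to kernels whose values are operators on a Hilbert space. The uniform convergence theorem of \citet[Section 3.5]{Minh} assumes that the spectral measure has a first moment. It shows that $D$ independent frequencies then give a Hilbert-Schmidt error of order $\sqrt{\log D/D}$ on compact subsets of $\R^n$. We ask for the best rate under this hypothesis, and for the kind of feature map that attains it.

{\bf Our contributions}. Call a feature map \emph{diagonal} if its kernel is $\sum_{j=1}^D\cos\la\omega_j,x-t\ra A_j$ with positive operators $A_j$. The maps of \citet{Brault} and \citet{Minh} are diagonal. So are their variants based on importance sampling, orthogonal frequencies, quasi-Monte Carlo points or positive quadrature.

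\begin{enumerate}
\item {\it Firstly}, we improve the rate $\sqrt{\log D/D}$ to $D^{-1/2-1/n}$, and more generally to $D^{-1/2-s/n}$ under a moment of any order $s>0$ (Theorem~\ref{thm:upper}). The bound does not depend on the output space. For each fixed finite output dimension, the same rate is attained by diagonal maps.

\item {\it Secondly}, we show that no feature map of the same size, trigonometric or not, has a better worst-case rate (Theorem~\ref{thm:optimal}). For large $D$, the upper and lower bounds differ by a factor $C_s\sqrt{n\log(2n)}$.

\item {\it Thirdly}, we prove that diagonal maps cannot attain this rate uniformly in the output dimension, for any $n$. For $n\ge6$ they cannot improve on $D^{-1/2}$, even for bandlimited kernels (Theorem~\ref{thm:barrier}). This is the main new phenomenon of the paper.

\item {\it Fourthly}, we remove the factor $\sqrt{\log D}$ from the bound for the random estimator of \citet{Minh}, under a moment of any positive order (Proposition~\ref{prop:iid}). For $n\ge6$, that estimator therefore has the minimax rate among all diagonal maps.
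\end{enumerate}

{\bf Related work}. For scalar kernels, the analysis of independent frequencies was refined by \citet{SutSch}, and \citet{SS} proved the rate $D^{-1/2}$ under a second moment. Asymptotic results under logarithmic moments go back to work on the empirical characteristic function \citep{Marcus}. Proposition~\ref{prop:iid} is an operator-valued result of this type. The optimality discussed by \citet{SS} concerns one estimator, and other scalar estimators are faster. Quasi-Monte Carlo features reach $D^{-1}$ up to logarithms for certain kernels \citep{Avron,Huang}. Positive quadrature converges faster than every power of $D$ when the spectrum is subgaussian \citep{Dao}. Theorem~\ref{thm:barrier} shows that, for $n\ge6$, none of these improvements extends to general operator-valued kernels. Later work on vector-valued random features \citep{LN,NM} bounds the error of the learned function rather than the uniform error of the kernel.

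The exponent $1/2+s/n$ is familiar from the approximation of a scalar function by trigonometric sums with unrestricted coefficients. See \citet{DT} and \citet{MSU} for periodic classes, and \citet{SX} and \citet[Appendix C]{Cao} for spectral Barron classes in $L^2$. Such sums need not be positive definite, so they need not come from a feature map. The content of Theorem~\ref{thm:upper} is that this exponent can be reached by feature maps, in the uniform norm, with operator values and with no logarithm of $D$. Its proof uses Taylor expansion at low frequencies, following \citet{Cotter} and \citet{Dao}. At high frequencies it uses the partial coloring method of \citet{Gluskin} and \citet{Gian}, iterated as in \citet{Matousek}.

Exact atomic representations of matrix moments are studied by \citet{MS}. In the scalar moment problem, nonnegative polynomials with prescribed zeros are a standard way to bound the number of atoms from below \citep{dDK}. Our barrier rests on a quantitative, matrix-valued certificate of this kind. It is a sum of local penalties, reminiscent of the circuit Hamiltonian of \citet{KSV}, and we estimate it by the path method of \citet{DS}. We know of no earlier Monte Carlo lower bound for bandlimited kernels that covers all frequencies and all positive operator weights.

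{\bf Organization}. Section~\ref{sec:background} fixes the setting and recalls the theorem that we improve. Section~\ref{sec:main} states the results, with examples, and collects the minimax rates. Section~\ref{sec:conclusion} lists what remains open. The proofs occupy Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

Let $\cH$ be a real separable Hilbert space. We write $\Sym^+(\cH)$ for the bounded, self-adjoint, positive operators on $\cH$ and $\HS(\cH)$ for the Hilbert-Schmidt operators. The letters $c,C$ denote positive absolute constants, and $C_s$ depends only on $s$. Their values may change from line to line.

{\bf Operator-valued kernels}. As in \citet{Minh}, we consider $K(x,t)=k(x-t)$ with
\begin{equation}\label{eq:k}
k(x)=\int_{\R^n}\cos\la\omega,x\ra\,\tmu(\omega)\,d\rho(\omega).
\end{equation}
Here $\rho$ is a Borel probability measure and $\tmu:\R^n\to\Sym^+(\cH)\cap\HS(\cH)$ is a Borel map. The spectral measure is $\mu=\tmu\rho$. We do not require it to have a density. Its moments
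\[
\mb_s=\int_{\R^n}\|\omega\|^s\,\|\tmu(\omega)\|_{\HS}\,d\rho(\omega),\qquad s\ge0,
\]
do not depend on the factorization of $\mu$. We assume $\mb_0<\infty$. We also exclude constant $k$, which one frequency represents exactly, so that $\mb_s>0$. We call $k$ \emph{bandlimited} if $\mu$ has compact support.

If $\tr k(0)<\infty$, one can take $\rho=\tr\mu/\tr k(0)$, and then $\|\tmu\|_{\HS}\le\tr k(0)$ \citep[Section 3.4]{Minh}. We call this $\rho$ the \emph{trace measure}.

{\bf Random Fourier features}. Draw $\omega_1,\dots,\omega_D$ independently from $\rho$ and put
\begin{equation}\label{eq:iid}
\hat k_D(x)=\frac1D\sum_{j=1}^D\cos\la\omega_j,x\ra\,\tmu(\omega_j).
\end{equation}
Suppose that $\|\tmu\|_{\HS}\le M$ almost surely and $\mb_1<\infty$, and let $\sigma^2=\bE_\rho\|\tmu\|_{\HS}^2$. For compact $\Omega\subset\R^n$, \citet{Minh} proves that
\begin{equation}\label{eq:minh}
\bP\Big(\sup_{\Omega}\|\hat k_D-k\|_{\HS}\ge\epsilon\Big)
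\le C\Big(\frac{\mb_1\diam\Omega}{\epsilon}\Big)^{\frac n{n+1}}
\exp\Big(-\frac{D\epsilon}{4(n+1)M}\log\Big[1+\frac{M\epsilon}{2\sigma^2}\Big]\Big).
\end{equation}
At a fixed confidence level, this is an error of order $\sigma\sqrt{n\log D/D}$ as $D\to\infty$.

\subsection{Diagonal and Coupled Fourier Feature Maps}

A \emph{Fourier feature map with $D$ frequencies} is a map
\begin{equation}\label{eq:Phi}
\Phi(x)=\sum_{j=1}^D\big[\cos\la\omega_j,x\ra\,U_j+\sin\la\omega_j,x\ra\,V_j\big],
\end{equation}
where $U_j,V_j$ are bounded operators, possibly zero, from $\cH$ to a Hilbert space $\cF$. Its kernel is $\Phi(x)^*\Phi(t)$. This kernel depends on $T=(U_1,V_1,\dots,U_D,V_D):\cH^{2D}\to\cF$ only through $T^*T$. Replacing $T$ by $(T^*T)^{1/2}$, we may therefore always take $\cF=\cH^{2D}$. For $\cH=\R^d$, the feature $\Phi(x)$ is then a $2Dd\times d$ matrix. Stacking two maps adds their kernels.

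The \emph{diagonal} maps are those of the form
\begin{equation}\label{eq:diag}
\Phi(x)=\big(\cos\la\omega_j,x\ra A_j^{1/2},\ \sin\la\omega_j,x\ra A_j^{1/2}\big)_{j=1}^D,\qquad A_j\in\Sym^+(\cH).
\end{equation}
Their kernel is $k_D(x-t)$, where $k_D(x)=\sum_j\cos\la\omega_j,x\ra A_j$. The estimator (\ref{eq:iid}) has $A_j=\tmu(\omega_j)/D$. A general map (\ref{eq:Phi}) has the same feature space, but may couple different frequencies through the off-diagonal blocks of $T^*T$.

Throughout, $\cX\subset\R^n$ is a compact set of diameter $\Delta>0$, and
\[
\err(\Phi)=\sup_{x,t\in\cX}\|\Phi(x)^*\Phi(t)-k(x-t)\|_{\HS}.
\]
For the estimator (\ref{eq:iid}), this is the error in (\ref{eq:minh}) with $\Omega=\cX-\cX$.

\section{Optimal Operator-Valued Feature Maps}\label{sec:main}

Section~\ref{sec:first} treats general Fourier feature maps and Section~\ref{sec:second} treats diagonal ones. Section~\ref{sec:minimax} compares the two families on the same class of kernels.

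\subsection{First Main Result: Uniform Convergence at the Optimal Rate}\label{sec:first}

\begin{theorem}[\textbf{Uniform Convergence}]\label{thm:upper}
Assume that $\mb_s<\infty$ for some $s>0$.
\begin{enumerate}
\item[(i)] For every $D\ge D_0(n,s)$ there is a Fourier feature map with $D$ frequencies such that
\begin{equation}\label{eq:upper}
\err(\Phi)\le C_s\,\mb_s\Big(\frac{\Delta}{nD^{1/n}}\Big)^s\sqrt{\frac{n\log(2n)}{D}}.
\end{equation}
For $s\le1$ one can take $D_0=60^n$.
\item[(ii)] Suppose that $\tmu$ takes its values in a linear space of dimension $\kappa<\infty$. For every $D\ge D_0(n,s,\kappa)$ there is a diagonal map with $D$ frequencies and weights $A_j=a_j\tmu(\omega_j)$, $a_j\ge0$, whose error is at most $\kappa^{s/n}$ times the right side of (\ref{eq:upper}).
\end{enumerate}
\end{theorem}

The dependence on $D$, $\Delta$ and $\mb_s$ is best possible, already for $\cH=\R$.

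\begin{theorem}[\textbf{Optimality}]\label{thm:optimal}
Let $\cX$ be a ball of diameter $\Delta$ and let $D\ge1$. There is a scalar, integrable, bandlimited positive definite function $k$ such that, for every $s>0$, every map $\Phi:\cX\to\R^{2D}$ satisfies
\[
\err(\Phi)\ge\mb_s\Big(\frac{\Delta}{10\pi nD^{1/n}}\Big)^s\frac1{\sqrt{8D}}.
\]
\end{theorem}

\begin{example}[\textbf{Separable kernels}]
Let $k=gA$, with $g$ scalar and $A\in\Sym^+(\cH)\cap\HS(\cH)$. Then $\kappa=1$, so part (ii) of Theorem~\ref{thm:upper} applies even if $\dim\cH=\infty$. For $g(x)=e^{-\|x\|}$ we have $\mb_1=\infty$, and (\ref{eq:minh}) gives no information. Theorem~\ref{thm:upper} applies with every $s<1$.
\end{example}

\begin{example}[\textbf{Curl-free and div-free kernels}]
Here $\mu=\omega\omega^T\rho_0$ or $\mu=(\|\omega\|^2I_n-\omega\omega^T)\rho_0$ for a scalar spectral measure $\rho_0$. Thus $\kappa\le n(n+1)/2$ and $\kappa^{1/n}\le2$. Under the condition $\int\|\omega\|^3d\rho_0<\infty$ used by \citet{Minh}, diagonal maps achieve the rate $D^{-1}$ for vector fields on $\R^2$ and $D^{-5/6}$ on $\R^3$.
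\end{example}

{\bf Comparison with the earlier bound}. For $s=1$, Theorem~\ref{thm:upper} improves the rate of (\ref{eq:minh}) by the factor $D^{1/n}\sqrt{\log D}$ and needs no bound on $\tmu$. It is an existence result, and it requires $D$ to be exponentially large in $n$. Proposition~\ref{prop:iid} below holds for every $D$.

\subsection{Second Main Result: The Monte Carlo Barrier for Diagonal Maps}\label{sec:second}

Part (ii) of Theorem~\ref{thm:upper} deteriorates as $\kappa$ grows. One might expect a better quadrature rule to remove this dependence, since the weights $A_j$ may be any positive operators. The next theorem rules this out.

\begin{theorem}[\textbf{Monte Carlo Barrier}]\label{thm:barrier}
Let $\cX$ be the closed unit ball of $\R^n$, let $D\ge2$, and put $R_D=\max\{1,D^{1/n-1/5}\}$. There is a Schwartz function $k$ of the form (\ref{eq:k}) with
\[
\cH=\R^d,\quad d\le CD,\qquad \tr k(0)=1,\qquad \operatorname{supp}\mu\subset\{\|\omega\|\le CR_D\},
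\]
such that every diagonal map with $D$ frequencies satisfies
\[
\err(\Phi)\ge
\begin{cases}
c\,D^{-1/2}, & n\ne5,\\
c\,D^{-1/2}(\log D)^{-3}, & n=5.
\end{cases}
\]
\end{theorem}

For $n\ge5$, the spectra of these kernels lie in a ball that does not depend on $D$. Taking a direct sum gives one kernel that is hard for all $D$.

\begin{corollary}\label{cor:single}
Let $n\ge6$, $\cH=\ell^2$, and let $\cX$ be the closed unit ball. There is a bandlimited $k$ with $\tr k(0)=1$ such that, for all $D\ge2$, every diagonal map with $D$ frequencies has error at least $cD^{-1/2}(\log D)^{-2}$. For the same $k$, general Fourier feature maps achieve error $O(D^{-a})$ for every $a>0$.
\end{corollary}

{\bf The mechanism}. We take $\tmu(\omega)=v(\omega)v(\omega)^*$, where the coordinates of $v(\omega)$ are indexed by a tree with $Q\asymp D$ leaves. Along each edge, the coordinate is multiplied by a slowly varying function of $\omega$. Over long paths these factors accumulate, so that the leaf coordinates are essentially uncorrelated under $\rho$. Each edge relation can be tested from the values of $k$ on a fixed ball. Positivity then forces the weight $A_j$ of an accurate diagonal map to obey the relations at $\omega_j$ approximately, which makes it nearly rank one on the leaves. But $D$ operators of rank one cannot reproduce a flat covariance in dimension $Q$ when $Q/D$ is a large constant.

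\begin{remark}
The barrier applies to every Fourier feature map whose kernel is shift-invariant on $\R^n$. To see this, complexify and write $\Phi(x)=\sum_\omega e^{\ii\la\omega,x\ra}T_\omega$, where $\omega$ runs over the distinct points $\pm\omega_j$. Averaging over simultaneous shifts of $x$ and $t$ shows that the kernel is $\sum_\omega e^{-\ii\la\omega,x-t\ra}T_\omega^*T_\omega$. Its even part is the kernel of a diagonal map with $D$ frequencies. Since $k$ is even, passing to the even part does not increase the error.
\end{remark}

We complement Theorem~\ref{thm:barrier} with two upper bounds for diagonal maps.

\begin{proposition}[\textbf{Independent Sampling}]\label{prop:iid}
Assume that $\|\tmu\|_{\HS}\le M$ almost surely and $\mb_s<\infty$ for some $s>0$. Let $\sigma^2=\bE_\rho\|\tmu\|_{\HS}^2$ and $R=(M\mb_s/\sigma^2)^{1/s}$. For every compact $\Omega$, every $D\ge1$ and every $\tau>0$, with probability at least $1-e^{-\tau}$,
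\[
\sup_\Omega\|\hat k_D-k\|_{\HS}\le C_s\,\sigma\sqrt{\frac{n\log(2+R\diam\Omega)}{D}}+\sigma\sqrt{\frac{2\tau}D}+\frac{3M\tau}D .
\]
\end{proposition}

\begin{proposition}[\textbf{Low Dimensions}]\label{prop:low}
Let $n\le4$, $\mb_1<\infty$ and $D\ge2\cdot3^n$. There is a diagonal map with $D$ frequencies and $\err(\Phi)\le C\mb_1\Delta\,D^{-1/4-1/n}$.
\end{proposition}

\subsection{Minimax Rates under a First Moment}\label{sec:minimax}

Let $\cX$ be the closed unit ball. Let $\mathcal K_n$ consist of all functions (\ref{eq:k}), over all output spaces $\cH$, with $\tr k(0)\le1$ and $\mb_1\le1$. Define
\[
E_D=\sup_{k\in\mathcal K_n}\ \inf_{\Phi}\ \err(\Phi),
\]
where $\Phi$ ranges over the Fourier feature maps with $D$ frequencies. Define $E_D^{\rm diag}$ in the same way with diagonal maps only.

\begin{corollary}[\textbf{Minimax Rates}]\label{cor:minimax}
As $D\to\infty$, with constants depending only on $n$,
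\begin{align*}
E_D&\asymp D^{-1/2-1/n} && (n\ge1),\\
E_D^{\rm diag}&\asymp D^{-1/2} && (n\ge6),\\
D^{-1/2}(\log D)^{-3}\lesssim E_D^{\rm diag}&\lesssim D^{-1/2} && (n=5),\\
D^{-3/10-1/n}\lesssim E_D^{\rm diag}&\lesssim D^{-1/4-1/n} && (n\le4).
\end{align*}
The upper bound $D^{-1/2}$ is attained by independent sampling from the trace measure.
\end{corollary}

Thus in every dimension, restricting to diagonal maps costs a positive power of $D$.

\section{Conclusion and Future Work}\label{sec:conclusion}

Under the first moment condition of \citet{Minh}, the optimal uniform error of operator-valued Fourier feature maps has order $D^{-1/2-1/n}$. For a fixed output dimension, it is enough to choose the frequencies and scalar weights well. For general output spaces, the approximate kernel must give up shift invariance. If shift invariance is kept and $n\ge6$, independent sampling is already optimal.

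We have not determined the exact order of $E_D^{\rm diag}$ for $n\le5$. Our bounds differ by the factor $(\log D)^3$ for $n=5$ and by $D^{1/20}$ for $n\le4$. The factor $\sqrt{n\log(2n)}$ between Theorems~\ref{thm:upper} and~\ref{thm:optimal} also remains. Efficient and numerically stable constructions of the maps in Theorem~\ref{thm:upper} are a further question.

\appendix

\section{Proofs of Main Mathematical Results}\label{sec:proofs}

We use the following published results. Here $\gamma$ is the standard Gaussian measure on a Euclidean space.

\begin{enumerate}
\item[(F1)] \emph{Gaussian concentration.} If $F$ is $\lambda$-Lipschitz, then $\gamma(F>\int F\,d\gamma+\lambda t)\le e^{-t^2/2}$ for $t>0$.
\item[(F2)] \emph{Gaussian correlation} \citep{Royen}. If $B_1,\dots,B_N$ are closed, convex and symmetric about the origin, then $\gamma(\bigcap_jB_j)\ge\prod_j\gamma(B_j)$.
\item[(F3)] \emph{Atomic representation} \citep{Richter}. Given a positive measure and $N$ real functions integrable with respect to it, there is a nonnegative measure on the same space, with at most $N$ atoms, that gives each of these functions the same integral.
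\item[(F4)] \emph{Concentration of suprema} \citep{Bousquet}. Let $\omega_1,\dots,\omega_D$ be i.i.d. Let $Y=\sup_f\frac1D\sum_jf(\omega_j)$, taken over a countable class of centered functions with $|f|\le b$ and variance at most $\sigma^2$. With probability at least $1-e^{-\tau}$,
\[
Y\le\bE Y+\sqrt{2\tau(\sigma^2+2b\,\bE Y)/D}+b\tau/(3D).
\]
\end{enumerate}

A ball of radius $\Delta$ in $\R^n$ can be covered by at most $\cN(R)=(1+2\Delta R)^n$ balls of radius $1/R$.

\subsection{Gaussian Sums and Independent Sampling}

\begin{lemma}\label{lem:gauss}
Let $b_1,\dots,b_N$ be vectors in a real Hilbert space, let $\lambda^2=\sum_j\|b_j\|^2$, and let $\|\omega_j\|\le R$ for all $j$. For $x_0\in\R^n$, define a seminorm on $\R^N$ by
\[
F(y)=\sup_{\|x-x_0\|\le1/R}\Big\|\sum_jy_j\cos\la\omega_j,x\ra\,b_j\Big\|.
\]
Then $\gamma(F>\lambda(e+t))\le e^{-t^2/2}$ for all $t>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
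Write $x=x_0+u/R$ with $\|u\|\le1$. Taylor expansion gives
\[
\cos\la\omega_j,x\ra=\sum_{r\ge0}\frac{c_{jr}}{r!}\big\la(\omega_j/R)^{\otimes r},u^{\otimes r}\big\ra,
\]
where $|c_{jr}|\le1$ and $c_{jr}$ does not depend on $u$. In terms of Hilbert tensor norms, it follows that
\[
F(y)\le\sum_{r\ge0}\frac1{r!}\Big\|\sum_jy_jc_{jr}\,(\omega_j/R)^{\otimes r}\otimes b_j\Big\|.
\]
Each norm on the right has second moment at most $\lambda^2$ under $\gamma$, so $\int F\,d\gamma\le e\lambda$. By the Cauchy-Schwarz inequality, $F$ is $\lambda$-Lipschitz. Now apply (F1).
\end{proof}

Let $\omega,\omega_1,\dots,\omega_D$ be i.i.d. Let $b$ be a square integrable Hilbert-valued function that vanishes outside $\{\|\omega\|\le R\}$, and let $\Omega$ lie in a ball of radius $\Delta$. Symmetrize with Gaussian multipliers, apply Lemma~\ref{lem:gauss} conditionally on the $\omega_j$, and take a union bound over the covering of $\Omega$. Together with Jensen's inequality, this gives
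\begin{equation}\label{eq:band}
\bE\sup_{x\in\Omega}\Big\|\frac1D\sum_j\cos\la\omega_j,x\ra b(\omega_j)-\bE[\cos\la\omega,x\ra b(\omega)]\Big\|
\le C\sqrt{\frac{\bE\|b\|^2\,\log(2\cN(R))}{D}}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
In this proof take $\Delta=\diam\Omega$, and put $Y=\sup_\Omega\|\hat k_D-k\|_{\HS}$. Let $S_0=\{\|\omega\|\le R\}$ and $S_r=\{2^{r-1}R<\|\omega\|\le2^rR\}$ for $r\ge1$. For $r\ge1$,
\[
\bE\big[\|\tmu\|_{\HS}^2\mathbf 1_{S_r}\big]\le M\mb_s(2^{r-1}R)^{-s}=\sigma^22^{-(r-1)s}.
\]
The final bound also holds for $r=0$. Moreover, $\log(2\cN(2^rR))\le C(r+1)n\log(2+\Delta R)$. Applying (\ref{eq:band}) to each $b=\tmu\mathbf 1_{S_r}$ and summing over $r$, we get
\[
\bE Y\le C_s\,\sigma\sqrt{n\log(2+\Delta R)/D}.
\]
Apply (F4) to the functions $\omega\mapsto\la B,\cos\la\omega,x\ra\tmu(\omega)-k(x)\ra_{\HS}$, with $x$ and $B$ in countable dense subsets of $\Omega$ and of the unit ball of $\HS(\cH)$. These functions are bounded by $2M$ and have variance at most $\sigma^2$. Since $\sqrt{8\tau M\,\bE Y/D}\le\bE Y+2M\tau/D$, we obtain
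\[
Y\le2\,\bE Y+\sigma\sqrt{2\tau/D}+3M\tau/D
\]
with probability at least $1-e^{-\tau}$.
\end{proof}

\subsection{Upper Bounds with Chosen Frequencies}

To prove Theorem~\ref{thm:upper} we need three lemmas. The first is the partial coloring lemma of \citet{Gluskin} and \citet{Gian}. We include its short proof to fix the constants.

\begin{lemma}\label{lem:color}
Let $B\subset\R^J$ be closed, convex and symmetric, with $\gamma(B)\ge e^{-J/8}$. Then $2B$ contains a vector in $\{-1,0,1\}^J$ with more than $J/8$ nonzero entries.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
By symmetry, $\gamma(B+z)=e^{-\|z\|^2/2}\int_B\cosh\la z,y\ra\,d\gamma(y)\ge e^{-\|z\|^2/2}\gamma(B)$. Summing over $z\in\{\pm\frac12\}^J$ shows that some point lies in at least $2^Je^{-J/4}>e^{0.44J}$ of the translates $B+z$. By the binomial entropy bound, a Hamming ball of radius $J/8$ has at most $e^{0.38J}$ points. Hence two of these vectors $z,z'$ differ in more than $J/8$ coordinates. Their translates intersect, so $z-z'\in2B$.
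\end{proof}

From now on we restrict $\omega$ to the set where $\tmu\ne0$, and write $A(\omega)=\tmu(\omega)/\|\tmu(\omega)\|_{\HS}$.

\begin{lemma}\label{lem:sparse}
Let $\nu$ be a finite nonnegative measure on $\{\|\omega\|\le R\}$. For every real $N>0$ there is a nonnegative measure $\nu'$ consisting of at most $N$ atoms such that
\[
\sup_{\|x\|\le\Delta}\Big\|\int\cos\la\omega,x\ra A(\omega)\,d(\nu-\nu')\Big\|_{\HS}\le C\,\nu(\R^n)\,\delta(N),
\qquad\delta(N)=\sqrt{\frac{\log(2+\cN(R)/N)}N}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
We may assume $\nu(\R^n)=1$. We may also assume $\delta(N)<1/2$, since otherwise $\nu'=0$ works. By (\ref{eq:band}), some finitely supported probability measure $\nu_0$ approximates $\nu$ within $\delta(N)$ in the stated sense. We remove its atoms in stages.

Suppose that $\nu_r$ has $N_r>N$ atoms $\omega_j$, with weights $a_j>0$ and total mass $\tau_r$. Order the atoms by increasing weight and put $J=\lceil N_r/2\rceil$. Then $a_j\le2\tau_r/N_r$ for $j\le J$. The vectors $b_j=a_j(A(\omega_j),1)\in\HS(\cH)\oplus\R$ therefore satisfy
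\[
\lambda^2:=\sum_{j\le J}\|b_j\|^2\le4\tau_r^2/N_r.
\]
Put $t=\sqrt{2\log(2+16\cN(R)/J)}$ and
\[
B=\Big\{y\in\R^J:\ \sup_{\|x\|\le\Delta}\Big\|\sum_{j\le J}y_j\cos\la\omega_j,x\ra b_j\Big\|\le\lambda(e+t)\Big\}.
\]
Apply Lemma~\ref{lem:gauss} on each ball of the covering, and then (F2). Since $e^{-t^2/2}\le1/2$, we get
\[
\gamma(B)\ge(1-e^{-t^2/2})^{\cN(R)}\ge\exp\big(-2\cN(R)e^{-t^2/2}\big)\ge e^{-J/8}.
\]
Let $y\in2B$ be the vector from Lemma~\ref{lem:color}. After changing its sign if necessary, more than $J/16$ of its entries equal $-1$. Define $\nu_{r+1}$ by replacing $a_j$ with $(1+y_j)a_j\ge0$ for $j\le J$. Then $N_{r+1}\le\frac{31}{32}N_r$.

This step changes the integral of $\cos\la\omega,x\ra(A(\omega),1)$ by at most $2\lambda(e+t)\le C\tau_r\delta(N_r)$, uniformly for $\|x\|\le\Delta$. The last coordinate at $x=0$ gives $\tau_{r+1}\le\tau_r(1+C\delta(N_r))$.

Stop as soon as at most $N$ atoms remain. We have $\delta(uN)\le u^{-1/2}\delta(N)$ for $u\ge1$, and the numbers $N_r>N$ decrease geometrically. Hence $\sum_r\delta(N_r)\le C\delta(N)\le C$, where the sum is over the stages performed. It follows that all $\tau_r\le C$, and that the accumulated error is at most $C\delta(N)$.
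\end{proof}

Let $k_{\le R}$ and $k_{>R}$ denote the parts of the integral (\ref{eq:k}) over $\|\omega\|\le R$ and $\|\omega\|>R$.

\begin{lemma}\label{lem:tail}
Let $\mb_s<\infty$ and $0<\Delta R\le nD^{1/n}$. There are at most $D/2$ frequencies $\omega_j$ and numbers $a_j\ge0$ such that
\[
\sup_{\|x\|\le\Delta}\Big\|k_{>R}(x)-\sum_ja_j\cos\la\omega_j,x\ra\tmu(\omega_j)\Big\|_{\HS}
\le C_s\,\mb_sR^{-s}\sqrt{\frac{n\log(2n)}D}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For $r\ge0$, restrict the measure $\|\tmu\|_{\HS}\,\rho$ to the shell $2^rR<\|\omega\|\le2^{r+1}R$. The restriction has mass at most $\mb_sR^{-s}2^{-rs}$. Apply Lemma~\ref{lem:sparse} to it with
\[
N=N_r:=\tfrac12(1-2^{-s})2^{-rs}D,\qquad\text{so that}\qquad\sum_rN_r=D/2.
\]
Since $\cN(2^{r+1}R)\le(2^{r+3}n)^nD$, the logarithm in that lemma is at most $C_s(r+1)n\log(2n)$. The error on shell $r$ is therefore at most
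\[
C_s\,\mb_sR^{-s}\,2^{-rs/2}\sqrt{(r+1)n\log(2n)/D}.
\]
Summing over $r$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In part (i) set $\kappa=1$ in the following formulas. Put
\[
q=\Big\lfloor\frac n{2e}\Big(\frac D{2\kappa}\Big)^{1/n}\Big\rfloor,\qquad R=\frac q{e^2\Delta}.
\]
Choose $D_0$ so that $q\ge\max\{n,s,\log D\}$ for all $D\ge D_0$. If $\kappa=1$, $s\le1$ and $D=u^n$ with $u\ge60$, this holds because $q\ge n(u/(4e)-1)\ge n\log u$.

Let $N=\binom{n+q-1}n$ be the number of multi-indices $\alpha$ with $|\alpha|<q$. Then
\begin{equation}\label{eq:count}
\kappa N+1\le\kappa\binom{n+q}n\le\kappa\Big(\frac{2eq}n\Big)^n\le\frac D2,
\qquad c\,n(D/\kappa)^{1/n}\le\Delta R\le nD^{1/n}.
\end{equation}
Lemma~\ref{lem:tail} approximates $k_{>R}$ by a diagonal map with at most $D/2$ frequencies and with the required error. By stacking, it remains to approximate $k_{\le R}$ with at most $D/2$ frequencies and error at most $4\mb_sR^{-s}/D$. For $\|\omega\|\le R$ we will use the Taylor remainder bound
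\begin{equation}\label{eq:taylor}
\frac{(\Delta\|\omega\|)^q}{q!}\le e^{-q}\Big(\frac{\|\omega\|}R\Big)^q\le\frac1D\Big(\frac{\|\omega\|}R\Big)^s=:\eta(\omega)\le1.
\end{equation}

\emph{Part (ii).} Let $\nu$ be the restriction of $\|\tmu\|_{\HS}\,\rho$ to $\|\omega\|\le R$. Apply (F3) to the function $\|\omega\|^s$ and to the $\kappa$ coordinates of each function $\omega^\alpha A(\omega)$, $|\alpha|<q$. By (\ref{eq:count}), the resulting measure $\nu'$ has at most $D/2$ atoms. The functions $\int\cos\la\omega,x\ra A\,d\nu$ and $\int\cos\la\omega,x\ra A\,d\nu'$ have the same Taylor terms of degree less than $q$. By (\ref{eq:taylor}), for $\|x\|\le\Delta$ they differ by at most
\[
\int\eta\,d(\nu+\nu')\le2\mb_sR^{-s}/D.
\]

\emph{Part (i).} Fix $x_0\in\cX$ and let $h_\omega(x)=\sum_{r<q}(\ii\la\omega,x-x_0\ra)^r/r!$. For $x\in\cX$ and $\|\omega\|\le R$, (\ref{eq:taylor}) gives $|h_\omega(x)-e^{\ii\la\omega,x-x_0\ra}|\le\eta(\omega)$. Define $\Phi_0(x):\cH\to L^2(\rho;\cH\oplus\cH)$ by
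\[
(\Phi_0(x)w)(\omega)=\mathbf 1_{\|\omega\|\le R}\big(\operatorname{Re}h_\omega(x)\,\tmu(\omega)^{1/2}w,\ \operatorname{Im}h_\omega(x)\,\tmu(\omega)^{1/2}w\big).
\]
Its kernel is
\[
\Phi_0(x)^*\Phi_0(t)=\int_{\|\omega\|\le R}\operatorname{Re}\big[\overline{h_\omega(x)}h_\omega(t)\big]\tmu(\omega)\,d\rho(\omega).
\]
On $\cX\times\cX$, this differs from $k_{\le R}(x-t)$ in Hilbert-Schmidt norm by at most
\[
\int_{\|\omega\|\le R}(2\eta+\eta^2)\|\tmu\|_{\HS}\,d\rho\le3\mb_sR^{-s}/D.
\]

To make the map trigonometric, replace each monomial $(x-x_0)^\alpha$ in $h_\omega$ by
\[
\prod_{l=1}^n\Big(\frac{e^{\ii\epsilon(x_l-x_{0,l})}-1}{\ii\epsilon}\Big)^{\alpha_l}.
\]
This is a linear combination of the $N$ functions $e^{\ii\la\epsilon\beta,x\ra}$, where $\beta$ is a multi-index with $|\beta|<q$. The resulting map has the form (\ref{eq:Phi}) with $N\le D/2$ frequencies. As $\epsilon\to0$, the modified $h_\omega(x)$ converges to the original one, uniformly for $x\in\cX$ and $\|\omega\|\le R$. Since $\mb_0<\infty$, the kernels converge uniformly in Hilbert-Schmidt norm. For small $\epsilon$ the error is therefore at most $4\mb_sR^{-s}/D$.
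\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Let $J\ge1$ be the largest integer with $(2J+1)^n\le D/2$, so that $J\ge cD^{1/n}$. Define $R$ by $\Delta R=D^{1/n-1/4}$. Consider the product grid whose nodes in each coordinate are $\pm R(j/J)^2$, $0\le j\le J$.

Given $\|\omega\|\le R$, round its coordinates independently to adjacent nodes, so that the resulting random grid point $\omega'$ has mean $\omega$. Suppose that $R(j/J)^2\le|\omega_l|\le R((j+1)/J)^2$. The variance of $\omega'_l$ is at most $R|\omega_l|/J^2$ if $j=0$, and at most $(2j+1)^2R^2/(4J^4)\le\frac94R|\omega_l|/J^2$ if $j\ge1$. Hence, for $\|x\|\le\Delta$,
\[
|\bE\cos\la\omega',x\ra-\cos\la\omega,x\ra|\le\tfrac12\bE\la\omega'-\omega,x\ra^2\le\tfrac98\Delta^2R\|\omega\|/J^2.
\]
Give the grid point $g$ the positive weight $\int_{\|\omega\|\le R}\bP(\omega'=g)\,\tmu(\omega)\,d\rho(\omega)$. This approximates $k_{\le R}$ within $C\mb_1\Delta^2RD^{-2/n}$. Lemma~\ref{lem:tail} approximates $k_{>R}$ within $C\mb_1R^{-1}D^{-1/2}$. Both errors are at most $C\mb_1\Delta D^{-1/4-1/n}$.
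\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
We use the standard rank bound for perturbations of the identity matrix; see \citet{Alon}. Put $G=\lceil(4D)^{1/n}\rceil\le5D^{1/n}$ and $h=\Delta/(G\sqrt n)$. The ball $\cX$ contains a cube of side $\Delta/\sqrt n$, and hence $4D$ points of a translate of $h\mathbb Z^n$. Let
\[
k(x)=\prod_{l=1}^n\Big(\frac{\sin(\pi x_l/h)}{\pi x_l/h}\Big)^2.
\]
Its spectral measure is a probability measure on $[-2\pi/h,2\pi/h]^n$, so $\mb_s\le(10\pi nD^{1/n}/\Delta)^s$.

On the $4D$ chosen points, the Gram matrix of $k$ is the identity, while that of $\Phi$ has rank at most $2D$. Their Frobenius distance is thus at least $\sqrt{2D}$. Some entry differs by at least $\sqrt{2D}/(4D)=(8D)^{-1/2}$. Together with the bound on $\mb_s$, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
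We construct a function $k$ with complex Hermitian values and $1\le\tr k(0)\le3$, and prove the bound against all complex positive semidefinite weights.

This suffices. Regard the complex space as a real space of twice the dimension, and let $\mathsf J$ be multiplication by $\ii$. Given real weights $A_j\succeq0$, the weights $\frac12(A_j+\mathsf J^TA_j\mathsf J)$ are complex linear and positive. They do not increase the error, because $k$ commutes with the orthogonal matrix $\mathsf J$. Passing between real and complex norms, and normalizing the trace, changes only absolute constants.

\medskip\noindent
\emph{Step 1: the frequency distribution and the multipliers.}
Let $p=\min\{n,6\}$. Fix an even $C^\infty$ probability density $\varphi$ supported in $\{\pi/4\le|\theta|\le3\pi/4\}$. On this set, the derivative of $2\arctan(\cos\theta)$ is bounded away from zero. So there is an absolute constant $b\ge1$ such that, if $\theta$ has density $\varphi$, both $|\theta|$ and $2\arctan(\cos\theta)$ have densities on $(-\pi,\pi)$ bounded by $b/(2\pi)$. Let $L$ be the least integer with
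\[
Q:=2^{pL}\ge2b^pD.
\]
Then $L\ge1$ and $Q\le CD$.

We now define a measure $\rho$, angles $\vartheta_l(\omega)$, integers $\ell_r$ and functions $\alpha_{r,l}(\omega),\beta_{r,l}(\omega)$, for $0\le r<L$ and $1\le l\le p$.

\smallskip
\emph{Case $n\ge5$.} Under $\rho$, the first $p$ coordinates of $\omega$ are independent with density $\varphi$. Any remaining coordinates are independent of these and have a smooth even density supported in the unit ball. Put
\[
\ell_r=2^r,\quad\alpha_{r,l}=1-\ii\cos\omega_l,\quad\beta_{r,l}=1+\ii\cos\omega_l,\quad\vartheta_l=2\arctan(\cos\omega_l).
\]
Then $\beta_{r,l}/\alpha_{r,l}=e^{\ii\vartheta_l}$.

\smallskip
\emph{Case $n\le4$.} Let $R$ be the least power of two with $R\ge C_0R_D$, where the absolute constant $C_0\ge1$ is chosen in Step 2. Under $\rho$, the variables $\theta_l=\omega_l/(2R)$ are independent with density $\varphi$.

Fix an odd, smooth, $2\pi$-periodic real function $S_0$ with $|S_0|\le1$ and $S_0=1$ on $[\pi/4,3\pi/4]$. Truncate its Fourier series at order $R$, and divide by the supremum norm of the truncation if that norm exceeds one. This gives a real sine polynomial $S$ of degree at most $R$ with $|S|\le1$ and $|S-S_0|\le CR^{-6}$. The absolute values of its coefficients sum to at most $C$. With $t_r=\min\{2^r,R\}$, put
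\[
\ell_r=2^r/t_r,\quad\alpha_{r,l}=1,\quad\beta_{r,l}=\cos(t_r\theta_l)+\ii S(\theta_l)\sin(t_r\theta_l),\quad\vartheta_l=|\theta_l|.
\]
On the support of $\rho$, we have $|\beta_{r,l}-e^{\ii t_r\vartheta_l}|\le CR^{-6}$.

\smallskip
In both cases $\rho$ has a smooth even density supported in $\{\|\omega\|\le CR_D\}$. Also $\ell_0=1$ and $\ell_r\le\ell_{r+1}\le2\ell_r$. Each pair $(\alpha,\beta)$ has the following two properties, as does the pair $(1,1)$.
\begin{enumerate}
\item[(a)] For every $\omega\in\R^n$, we have $|\alpha(\omega)|\ge1$ and $|\beta(\omega)|\le|\alpha(\omega)|$.
\item[(b)] Both functions are finite complex combinations of the functions $\cos\la\omega,x\ra$ with $\|x\|\le1$. The absolute values of the coefficients sum to at most $C$.
\end{enumerate}
Define
\[
Z=\sum_{r=0}^{L-1}\big(\ell_r^5\,2^{-pr}\big)^{1/6},\qquad\lambda_r=\frac{(\ell_r^5\,2^{-pr})^{1/6}}Z,
\]
so that $Z\ge1$ and $\sum_r\lambda_r=1$. We claim that
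\begin{equation}\label{eq:Z}
Z\le C\quad(n\ne5),\qquad Z=L\le C\log D\quad(n=5).
\end{equation}
For $n\ge6$ the terms of $Z$ are $2^{-r/6}$, and for $n=5$ they equal one. For $n\le4$ we have $\ell_r^52^{-nr}=\max\{2^{-nr},2^{(5-n)r}R^{-5}\}$ and $2^{(5-n)L}\le CD^{(5-n)/n}\le CR^5$. Thus $Z$ is at most the sum of two bounded geometric sums.

\medskip\noindent
\emph{Step 2: the tree and the kernel.}
Take the rooted tree of depth $L$ in which each internal vertex has $2^p$ outgoing edges, labeled by $\{0,1\}^p$. Number the layers of edges $r=0,\dots,L-1$, starting at the leaves. Identify a leaf whose path has labels $\varepsilon^{L-1},\dots,\varepsilon^0$ with
\[
a=\sum_r2^r\varepsilon^r\in\{0,\dots,2^L-1\}^p.
\]
There are $Q$ leaves.

Subdivide each edge of layer $r$, with label $\varepsilon$, into $p$ consecutive runs of $\ell_r$ edges. An edge $e$ in the $l$th run carries the pair $(\alpha_e,\beta_e)=(\alpha_{r,l},\beta_{r,l})$ if $\varepsilon_l=1$, and the pair $(1,1)$ otherwise. From now on we work with the subdivided tree. Let $\mathcal T$ be its vertex set and $o$ its root. Let $e^+$ be the end of $e$ nearer to the root and $e^-$ the other end. Layer $r$ has
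\[
N_r=p\,\ell_r\,Q\,2^{-pr}
\]
edges, and each of them lies above $2^{pr}$ leaves. We have $|\mathcal T|=1+\sum_rN_r\le CD$. For $p\ge2$ this follows from $\ell_r\le2^r$. For $n=1$ it follows from $N_r\le Q2^{-r}+Q/R$ and $L\le CR$.

Give the root the weight $w(o)=1$ and each leaf the weight $1/Q$. Give every other vertex $e^-$, with $e$ in layer $r$, the weight $w_r=\lambda_r/N_r$. The total weight is at most $3$. The numbers $w_r$ are proportional to $\ell_r^{-1/6}2^{5pr/6}$, so they increase with $r$. Also $w_0\le1/Q$ and $w_r\le1$. Hence
\begin{equation}\label{eq:weights}
w(e^+)\ge w_r\quad\text{and}\quad w(e^-)\ge w_r\qquad\text{for every edge $e$ of layer $r$.}
\end{equation}

For every $\omega\in\R^n$, define $f_\omega:\mathcal T\to\bC$ and $v(\omega)\in\bC^{\mathcal T}$ by
\[
f_\omega(o)=1,\qquad f_\omega(e^-)=\frac{\beta_e(\omega)}{\alpha_e(\omega)}f_\omega(e^+),\qquad v(\omega)_y=\sqrt{w(y)}\,f_\omega(y).
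\]
The map $v$ is smooth and even, and (a) gives $1\le\|v(\omega)\|^2\le3$. Put
\[
k(x)=\int\cos\la\omega,x\ra\,v(\omega)v(\omega)^*\,d\rho(\omega).
\]
This is a Schwartz function with $1\le\tr k(0)\le3$ and with the required spectral support.

Let $u^\circ$ denote the orthogonal projection of $u\in\bC^{\mathcal T}$ onto the leaf coordinates. Let $\xi(\omega)$ be the unit vector supported on the leaves with entries $\xi(\omega)_a=Q^{-1/2}e^{\ii\la a,\vartheta(\omega)\ra}$. Then
\begin{equation}\label{eq:close}
\|v(\omega)^\circ-\xi(\omega)\|\le1/8\qquad\text{on the support of }\rho.
\end{equation}
For $n\ge5$ the two vectors are equal. For $n\le4$, a path from the root to a leaf has at most $p2^L\le CD^{1/n}\le CR_D^5$ edges. Each multiplier has modulus at most one and is either $1$ or within $CR^{-6}$ of $e^{\ii t_r\vartheta_l}$. Since $t_r\ell_r=2^r$, it follows that
\[
|f_\omega(a)-e^{\ii\la a,\vartheta\ra}|\le CR_D^5R^{-6}\le CC_0^{-6}.
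\]
Here $C$ does not depend on $C_0$, so a large $C_0$ gives (\ref{eq:close}).

\medskip\noindent
\emph{Step 3: a positive matrix-valued cosine polynomial.}
For $u\in\bC^{\mathcal T}$, write $g(y)=u_y/\sqrt{w(y)}$ and
\[
\delta_e=|\alpha_e(\omega)g(e^-)-\beta_e(\omega)g(e^+)|.
\]
Define the Hermitian matrix $P(\omega)$ by
\[
u^*P(\omega)u=\sum_{r=0}^{L-1}c_r\sum_{e\text{ in layer }r}\delta_e^2,\qquad c_r=\frac{(p\ell_r)^2}{N_r\lambda_r}.
\]
All $\delta_e$ vanish for $u=v(\omega)$. Thus
\begin{equation}\label{eq:null}
v(\omega)^*P(\omega)v(\omega)=0.
\end{equation}

Next we show that, for all $u$ and \emph{all} $\omega\in\R^n$,
\begin{equation}\label{eq:poincare}
\|u^\circ-g(o)\,v(\omega)^\circ\|^2\le u^*P(\omega)u.
\end{equation}
By (a), along each edge
\[
|g(e^-)-g(o)f_\omega(e^-)|\le|g(e^+)-g(o)f_\omega(e^+)|+\delta_e.
\]
Let $\Gamma_r(a)$ be the set of the $p\ell_r$ edges of layer $r$ on the path from the root to the leaf $a$. Iterating the last inequality, and using Cauchy-Schwarz with $\sum_r\lambda_r=1$, we obtain
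\[
|g(a)-g(o)f_\omega(a)|^2\le\Big(\sum_r\sum_{e\in\Gamma_r(a)}\delta_e\Big)^2\le\sum_r\frac{p\ell_r}{\lambda_r}\sum_{e\in\Gamma_r(a)}\delta_e^2.
\]
Average this over the $Q$ leaves. An edge of layer $r$ lies on a fraction $2^{pr}/Q=p\ell_r/N_r$ of the paths. This gives (\ref{eq:poincare}).

Finally we show that $P$ has a finite expansion
\begin{equation}\label{eq:expansion}
P(\omega)=\sum_x\cos\la\omega,x\ra B_x,\qquad\|x\|\le2,\qquad\sum_x\|B_x\|_{\HS}\le C\sqrt Q\,Z^3.
\end{equation}
Split the edges of layer $r$ into at most $p+1\le7$ classes, according to the pair $(\alpha,\beta)$ that they carry. One class contributes to $P$ a matrix of the form
\[
|\alpha|^2G_1+|\beta|^2G_2-\bar\alpha\beta\,G_3-\alpha\bar\beta\,G_3^*,
\]
where $G_1,G_2,G_3$ do not depend on $\omega$. Each of them has at most $N_r$ nonzero entries. A vertex has at most $2^p\le64$ children, so by (\ref{eq:weights}) these entries are at most $64c_r/w_r$. Therefore
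\[
\|G_j\|_{\HS}\le C\,\frac{c_r}{w_r}\sqrt{N_r}
=C\,\frac{(p\ell_r)^2}{\lambda_r^2}\sqrt{N_r}
\le C\sqrt Q\,\frac{(\ell_r^5\,2^{-pr})^{1/2}}{\lambda_r^2}
=C\sqrt Q\,Z^3\lambda_r.
\]
By (b) and the product formula for cosines, the four scalar factors are combinations of the functions $\cos\la\omega,x\ra$ with $\|x\|\le2$, and the absolute values of their coefficients sum to at most $C$. Summing over classes and layers gives (\ref{eq:expansion}).

\medskip\noindent
\emph{Step 4: testing an arbitrary diagonal map.}
Let $\zeta_1,\dots,\zeta_D\in\R^n$ be any frequencies and let $A_1,\dots,A_D\succeq0$. Put
\[
k_D(x)=\sum_j\cos\la\zeta_j,x\ra A_j,\qquad\epsilon=\sup_{\|x\|\le2}\|k_D(x)-k(x)\|_{\HS}.
\]
Since $\cX-\cX$ is the ball of radius $2$, the number $\epsilon$ is the error of this map.

Let $\Pi$ be the orthogonal projection onto the vectors that are supported on the leaves and orthogonal to $v(\zeta_1)^\circ,\dots,v(\zeta_D)^\circ$. Its range has codimension at most $D$ in the leaf space, and $\|\Pi\|_{\HS}\le\sqrt Q$. We have $\Pi u=\Pi\big(u^\circ-g(o)v(\zeta_j)^\circ\big)$, so (\ref{eq:poincare}) gives $\Pi\preceq P(\zeta_j)$ for every $j$. By the positivity of the weights,
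\[
\tr(\Pi k_D(0))=\sum_j\tr(\Pi A_j)\le\sum_j\tr(P(\zeta_j)A_j)=\sum_x\tr(B_xk_D(x)).
\]
By (\ref{eq:null}), $\sum_x\tr(B_xk(x))=\int v^*Pv\,d\rho=0$. Subtracting this and using (\ref{eq:expansion}) gives $\tr(\Pi k_D(0))\le C\sqrt QZ^3\epsilon$. Hence
\begin{equation}\label{eq:above}
\tr(\Pi k(0))\le\tr(\Pi k_D(0))+\sqrt Q\,\epsilon\le C\sqrt Q\,Z^3\epsilon.
\end{equation}

On the other hand, under $\rho$ the vector $\vartheta$ has a density on $(-\pi,\pi)^p$ bounded by $b^p/(2\pi)^p$. By Parseval's identity, $\int|u^*\xi|^2d\rho\le b^p/Q$ for every unit vector $u$. Apply this to an orthonormal basis of the span of the $v(\zeta_j)^\circ$ to get
\[
\int\|\Pi\xi\|^2d\rho\ge1-\frac{Db^p}Q\ge\frac12.
\]
By (\ref{eq:close}) and the triangle inequality in $L^2(\rho)$,
\[
\tr(\Pi k(0))=\int\|\Pi v\|^2d\rho\ge\Big(\frac1{\sqrt2}-\frac18\Big)^2\ge\frac14.
\]
Comparing with (\ref{eq:above}) gives $\epsilon\ge cQ^{-1/2}Z^{-3}$. The theorem follows from $Q\le CD$ and (\ref{eq:Z}).
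\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Let $k^{(j)}$ be the function from Theorem~\ref{thm:barrier} for $2^j$ frequencies, and put
\[
k=\frac6{\pi^2}\bigoplus_{j\ge1}j^{-2}k^{(j)}.
\]
For $n\ge6$, all blocks use the same compactly supported $\rho$. So $k$ has the form (\ref{eq:k}), is bandlimited, and has $\tr k(0)=1$.

Given $D\ge2$, choose $j$ with $2^{j-1}<D\le2^j$. Compression to block $j$ preserves the positivity of the weights and does not increase Hilbert-Schmidt norms. Every diagonal map with $D$ frequencies therefore has error at least $cj^{-2}2^{-j/2}\ge cD^{-1/2}(\log D)^{-2}$. All moments $\mb_s$ are finite, so the last assertion follows from Theorem~\ref{thm:upper}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound for $E_D$ is Theorem~\ref{thm:upper}(i) with $s=1$. For the lower bound, divide the function in the proof of Theorem~\ref{thm:optimal} by $5\pi nD^{1/n}$. The result lies in $\mathcal K_n$, and every Fourier feature map for it can be realized in $\R^{2D}$.

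For $k\in\mathcal K_n$, the trace measure allows $M=1$ and gives $\sigma\le1$. With $s=1$ and $\diam\Omega=4$, we have
\[
\sigma^2\log(2+R\diam\Omega)\le\sigma^2\log(2+4/\sigma^2)\le C.
\]
Proposition~\ref{prop:iid} with $\tau=1$ therefore gives $E_D^{\rm diag}\le C\sqrt{n/D}$. For $n\le4$ use Proposition~\ref{prop:low}.

Finally, the function in Theorem~\ref{thm:barrier} has $\mb_1\le CR_D\tr k(0)=CR_D$, where we may take $C\ge1$. Dividing it by $CR_D$ gives a member of $\mathcal K_n$. Since $R_D=1$ for $n\ge5$, and $D^{-1/2}/R_D=D^{-3/10-1/n}$ for $n\le4$, the lower bounds for $E_D^{\rm diag}$ follow.
\end{proof}

\end{document}
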